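# Truncated Hilbert Identities and Global Optimization of Homogeneous Polynomials on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** In the semidefinite relaxations for minimizing a form of even degree on the sphere, we replace the multiplier $\|x\|^{2l}$ by a sum of $2l$-th powers of fixed linear forms, such as $x_1^{2l}+\dots+x_n^{2l}$. If the linear forms span, no accuracy is lost beyond a constant factor in the level and an exponentially small term. For the power sum this factor has order $\sqrt n$, which is optimal. For spanning forms we characterize exactness at all large levels, and for arbitrary ones we find the limit of the relaxations.

**Keywords:** Global optimization of polynomials, Semidefinite relaxations, Uniform denominators, Hilbert's identities

## 1 Introduction

Faybusovich [1] bounds the minimum of a form on the sphere by semidefinite programs in which the form is multiplied by $\|x\|^{2l}$. Hilbert's identities write this multiplier as a sum of $2l$-th powers of linear forms, and he uses them to turn the dual objective into a sum over the nodes of a Gauss–Hermite rule. The rule must be refined as $l$ grows, since an exact identity needs at least $\binom{n+l-1}{l}$ nodes [2]. We ask what happens if it is never refined. The multiplier is then far from $\|x\|^{2l}$: for $n\ge2$ its extreme values on the sphere differ by a factor exponential in $l$.

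Nevertheless, if the nodes span $R^n$, every level $l\ge 12\kappa k$ is at least as accurate as level $k$ of [1], up to a term of order $2^{-k}$ (Theorem 1). Here $\kappa$ is a condition number of the rule. It can be taken equal to $\sqrt n$ for the power sum and for every product Gauss–Hermite rule with at least two points per axis. With the estimate announced in [8], the error is $O(l^{-4})$. For $n\ge5$ and degree at least four, the exponent cannot be improved, nor can the factor $\sqrt n$ for the power sum (Theorem 2). For spanning nodes, the multiplier turns a form into a sum of squares at all large levels if and only if the form has no real or complex bad point (Theorem 3). This covers all nonnegative ternary forms. Finally, $n-1$ independent nodes give convergence in every even degree, and $n-2$ suffice for quartics (Theorem 4).

The closest earlier results concern powers of a single form. Reznick [3] proved that $\|x\|^{2l}p$ is a sum of squares for positive definite $p$ and large $l$. Scheiderer replaced $\|x\|^2$ by any nonconstant positive definite form [4], and treated nonnegative ternary $p$ [5]. For $\|x\|^{2l}$, the error $O(1/l)$ of [1] was improved to $O(l^{-2})$ in [7] and to $O(l^{-4})$ in [8]. For the power sum, bare convergence can also be deduced from the perturbation theorem of Lasserre and Netzer [6], applied in each coordinate chart. We know of no earlier rate or exactness criterion for sums of powers. Our main tool is a relative-error version of the approximation of a monomial by polynomials of lower degree, studied by Newman and Rivlin [9].

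## 2 Relaxations Generated by Sums of Powers of Linear Forms

As in [1], $H_d(R^n)$ is the space of real forms of degree $d$, $K_{2d}$ is the closed cone of sums of squares in $H_{2d}(R^n)$, and $p_{min}$ is the minimum of $p$ on $S^{n-1}$. We write $K$ when the degree is clear, and $f\preceq g$ when $g-f\in K$. Put $\omega=\|x\|^2$.

For $p\in H_{2d}(R^n)$, $d\geq 1$, view the symmetric tensor of $p$ as a matrix $P$ of order $n^d$. Its Frobenius norm $\|p\|_B$ is the norm given by the scalar product of [1]. Since $p(x)=\langle Px^{\otimes d},x^{\otimes d}\rangle$,

$$\pm p\preceq\|p\|_B\,\omega^d. \tag{1}$$

In particular, $\omega^d$ is an interior point of $K_{2d}$. We will also use the identity

$$2(EG+ef)=(E+e)(G+f)+(E-e)(G-f). \tag{2}$$

It shows that $EG+ef\in K$ whenever $\pm e\preceq E$ and $\pm f\preceq G$.

Given a nonzero $h\in K_{2l}$, consider the problem

$$\xi\to\max,\qquad h\cdot(p-\xi\omega^d)\in K_{2(l+d)}. \tag{3}$$

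Denote its optimal value by $\xi(h)$. By (1),

$$-\|p\|_B\le\xi(h)\le p_{min}\le\|p\|_B. \tag{4}$$

The bounds of [1] are $\xi_k=\xi(\omega^k)$. They are nondecreasing and tend to $p_{min}$.

A *rule* consists of nonzero nodes $a_1,\dots,a_N\in R^n$ and weights $\rho_i>0$ with sum $1$. It defines the multipliers

$$h_l(x)=\sum_{i=1}^N\rho_i\langle a_i,x\rangle^{2l},\qquad l\ge1.$$

We call the rule *spanning* if its nodes span $R^n$, and then we put

$$\kappa^2=\frac{\max_i\|a_i\|^2}{\lambda_{min}\left(\sum_i\rho_ia_ia_i^T\right)}\ \ge n.$$

**Remark 1** *The conic dual of (3) with $h=h_l$ is*

$$\sum_i\rho_i(p(D)u)(a_i)\to\min,\qquad \sum_i\rho_i(\Delta^du)(a_i)=1,\qquad u\in K^*_{2(l+d)},$$

*where $p(D)$ is the differential operator of $p$ and $\Delta$ is the Laplacian. For an exact Hilbert identity this is problem (20)–(22) of [1], up to normalization.*

Until Section 5 all rules are spanning. Rescaling the nodes, we assume that $\max\|a_i\|=1$. Put $\lambda=\kappa^{-2}$ and $t_i=\langle a_i,x\rangle^2$. Then

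$$0\preceq t_i\preceq\omega,\qquad \sum_i\rho_it_i\succeq\lambda\omega. \tag{5}$$

For a univariate polynomial $f$ of degree at most $j$, define the forms

$$f_i^{[j]}=\omega^jf(t_i/\omega),\qquad f^{[j]}=\sum_i\rho_if_i^{[j]}.$$

**Lemma 1** *If $f\ge0$ on $[0,1]$, then $f_i^{[j]}\in K_{2j}$. If $j\ge1$ and $f(t)\ge c(t-\lambda)$ on $[0,1]$ for some $c\ge0$, then $f^{[j]}\in K_{2j}$. In particular, $h_l\succeq\lambda^l\omega^l$.*

**Proof** By the Markov–Lukács theorem [10, Theorem 1.21.1], a polynomial nonnegative on $[0,1]$ equals $A^2+t(1-t)B^2$ or $tA^2+(1-t)B^2$, with no term of degree larger than its own. Homogenizing and using (5) gives the first claim. For the second, apply the first to $f-c(t-\lambda)$ and note that $(t-\lambda)^{[j]}=\omega^{j-1}(\sum\rho_it_i-\lambda\omega)\in K$. The last claim follows from $t^l-\lambda^l\ge l\lambda^{l-1}(t-\lambda)$. ⋄

Put $\delta_k=\frac14(4/9)^k$.

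**Lemma 2** *Let $k\ge1$ and $j\ge12\kappa k$ be integers. There is a polynomial $q$ such that $\deg(t^j-q)\le j-k$ and*

$$|q(t)|\le\delta_k(t^j+\lambda^j),\qquad 0\le t\le1.$$

**Proof** Let $m=\lceil2\kappa\rceil\le3\kappa$ and $y(z)=1-\lambda(z-1)/2$. Then $y$ maps $I=[1,1+4/\lambda]$ onto $[-1,1]$. The Chebyshev polynomial $T_m$ satisfies $T_m(y(0))\ge1+m^2\lambda/2\ge3$. Hence

$$w(z)=T_m(y(z))^2/T_m(y(0))^2$$

has $w(0)=1$ and $0\le w\le1/9$ on $I$. We amplify it in the standard way, by a binomial tail:

$$Q=\sum_{i=0}^{k-1}\binom{2k-1}{i}(1-w)^iw^{2k-1-i}.$$

By the binomial theorem, $1-Q$ is divisible by $(1-w)^k$, hence by $z^k$. The degree $J$ of $Q$ is at most $2m(2k-1)\le j$. On $I$ we have $0\le Q\le4^{k-1}9^{-k}=\delta_k$.

To the right of $I$ we have $1<|y(z)|\le\lambda z/2$, and the extremal property of Chebyshev polynomials gives

$$|Q(z)|\le\delta_k|T_J(y(z))|\le\delta_k(\lambda z)^J.$$

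Thus $|Q(z)|\le\delta_k\max(1,\lambda z)^j$ for all $z\ge1$. Take $q(t)=t^jQ(1/t)$. ⋄

The next statement says that $h_l$ is almost divisible by $\omega^k$ within the cone of squares.

**Proposition 1** *If $k\ge1$ and $l\ge12\kappa k$, then*

$$h_l=\omega^k\sigma+e,\qquad \sigma\in K_{2(l-k)},\qquad \pm e\preceq2^{-k}h_l.$$

**Proof** Take $q$ from Lemma 2 with $j=l$, and write $\delta=\delta_k$. The polynomial $s=t^l-q+\delta\lambda^l$ has degree at most $l-k$, and $s\ge(1-\delta)t^l\ge0$ on $[0,1]$. So $\sigma=s^{[l-k]}\in K$ by Lemma 1. The remainder is $e=(q-\delta\lambda^l)^{[l]}$. Since $|q-\delta\lambda^l|\le\delta t^l+2\delta\lambda^l$ on $[0,1]$, Lemma 1 yields

$$\pm e\preceq\delta h_l+2\delta\lambda^l\omega^l\preceq3\delta h_l.$$

Finally, $3\delta\le2^{-k}$. ⋄

**Theorem 1** *For every spanning rule, every $p\in H_{2d}(R^n)$ and all integers $k\ge1$, $l\ge12\kappa k$,*

$$p_{min}\ \ge\ \xi(h_l)\ \ge\ \xi_k-2^{1-k}\|p\|_B. \tag{6}$$

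**Proof** Let $f=p-\xi_k\omega^d$. Then $\omega^kf\in K$, and $\pm f\preceq2\|p\|_B\omega^d$ by (1) and (4). With $\sigma,e$ from Proposition 1,

$$h_l\cdot\left(f+2^{1-k}\|p\|_B\omega^d\right)=\sigma\cdot\omega^kf+\left(2^{-k}h_l\cdot2\|p\|_B\omega^d+ef\right).$$

The first term lies in $K$, and so does the second by (2). ⋄

Thus every estimate for $\xi_k$ transfers to $\xi(h_l)$. To quote the strongest one we need a standard homogenization (compare [11]).

**Lemma 3** *Let $\omega'\neq0$ be a nonnegative quadratic form. Suppose that $f\in H_{2d}(R^n)$ agrees on $\{\omega'=1\}$ with a sum of squares of polynomials of degree at most $D$, where $D\ge d$. Then $(\omega')^{D-d}f\in K$.*

**Proof** Averaging over $x\mapsto-x$, we may assume that each of the polynomials is even or odd. Multiply its monomials by powers of $\omega'$ to make it a form of degree $D$ or $D-1$. In the latter case multiply its square by $\omega'$. The resulting element of $K_{2D}$ agrees with $(\omega')^{D-d}f$ on $\{\omega'=1\}$, hence everywhere. ⋄

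Theorem 2.19 of [8] states, in particular, the following. If a polynomial $f$ is nonnegative on $S^{n-1}$, there is a $C$ such that, for all large $D$, $f+CD^{-4}$ agrees on $S^{n-1}$ with a sum of squares of polynomials of degree at most $D$. By Lemma 3 and (4),

$$p_{min}-\xi_k\le C(p)k^{-4},\qquad k\ge1. \tag{7}$$

The paper [8] is an announcement accompanied by Lean certificates. We use it only for upper bounds with exponent $4$.

**Corollary 1** *For every spanning rule, $\xi(h_l)\to p_{min}$. If $p$ is positive definite, then $h_lp\in K$ for all large $l$. Moreover, for every $p$,*

$$p_{min}-\xi(h_l)\le C(\kappa/l)^4,\qquad l\ge1,$$

*where $C$ depends only on $\|p\|_B$ and the constant in (7).*

**Proof** Apply (6) with $k=\lfloor l/(12\kappa)\rfloor$, or (4) if this number is $0$. ⋄

**Remark 2** *The power sum $x_1^{2l}+\dots+x_n^{2l}$ has $\kappa=\sqrt n$. Consider also the product Gauss–Hermite rule of [1, Proposition 2] with $r\ge2$ points per axis, without the restriction $2l<r$. For a given $l$, drop the zero node, if any, and move the factors $\|a_i\|^{2l}$ into the weights. After normalization we get a rule with unit nodes that is invariant under permutations and sign changes of the coordinates. Hence (6) holds with $\kappa=\sqrt n$ for all $r\ge2$.*

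**Remark 3** *The certificates of Pólya and Reznick are not available for the power sum. Let $n\ge2$ and $l\ge d+2$. The forms $x_i^{2l}p$ have no monomials in common, so $h_lp$ has nonnegative coefficients only if $p$ has. Nor is $h_lp$ a sum of even powers of linear forms when $p$ is positive definite. Indeed, $x_1^{2l-2}x_2^{2d+2}$ does not occur in $h_lp$, so each linear form would omit $x_1$ or $x_2$. But $x_1^{2l}x_2^{2d}$ does occur.*

## 3 Sharpness of the Estimates

**Theorem 2** *Let $d\ge2$ and $n\ge5$.*

*(a) For every spanning rule there are $p\in H_{2d}(R^n)$ and $c,C>0$ such that, for all large $l$,*

$$cl^{-4}\le p_{min}-\xi(h_l)\le Cl^{-4}.$$

*(b) There are $c,C>0$, depending only on $d$, and $p\in H_{2d}(R^n)$ with $\|p\|_B\le C$, such that for all $k,l\ge1$ we have $p_{min}-\xi_k\le Ck^{-4}$ and*

$$c\min\{1,n^2l^{-4}\}\le p_{min}-\xi(x_1^{2l}+\dots+x_n^{2l})\le C\min\{1,n^2l^{-4}\}.$$

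For the forms in (b) and a large fixed $k$, the second inequality of (6) fails at every level $l\le\sqrt n$. Hence $12\kappa$ cannot be replaced by $o(\kappa)$ in Theorem 1.

The proof uses the quartic

$$F(u)=u_1^4+u_2^2u_3^2+u_3^2u_4^2+u_4^2u_2^2-4u_1u_2u_3u_4,$$

which is nonnegative but not a sum of squares [12]. The same form gives the lower bound $k^{-4}$ on the cube in [8]. Deriving degree bounds from inequalities for derivatives goes back to Stengle [13]. We need two auxiliary statements.

**Lemma 4** *For each integer $A\ge1$ there is a constant $C_A$ with the following property. If $l\ge1$ is an integer, $\deg P\le Al$ and $|P(v)|\le(1+v^2)^A$ on $[-l,l]$, then $|P^{(j)}(0)|\le C_A$ for $0\le j\le4$.*

**Proof** Let $m\in\{l,l+1\}$ be odd, and put $\phi(v)=\pm lT_m(v/l)/(mv)$, with the sign chosen so that $\phi(0)=1$. This is a polynomial of degree at most $l$, and $|\phi(v)|\le\min(1,1/|v|)$ on $[-l,l]$. So $\phi$ and $P\phi^{2A}$ have degree at most $3Al$ and are bounded by $2^A$ on $[-l,l]$. By Bernstein's inequality, their first four derivatives at $0$ are bounded in terms of $A$. Since $\phi(0)=1$, Leibniz's formula bounds those of $P$. ⋄

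**Proposition 2** *For each $d\ge2$ there is a $c>0$ with the following property. Let $l\geq1$ and $0<\tau\le l$. Let $g$ be a polynomial on $R^4$ of degree at most $2l$, with $g(0)=1$ and $|g(u)|\le2$ for $\|u\|\le\tau$. If*

$$g\cdot\left(F+\epsilon(1+\|u\|^2)^d\right)$$

*is a sum of squares, then $\epsilon\ge c(\tau/l)^4$.*

**Proof** Evaluation at $0$ gives $\epsilon\ge0$. Put $\gamma=\tau/l$ and $\eta=\epsilon/\gamma^4$. We may assume that $\eta\le1$. Substituting $u=\gamma v$ gives

$$g(\gamma v)F(v)+\eta G(v)=\|S(v)\|^2,\qquad G(v)=g(\gamma v)(1+\gamma^2\|v\|^2)^d, \tag{8}$$

where $S$ is a vector of polynomials of degree at most $l+d$. Below, the implied constants depend only on $d$.

For $\|v\|\le l$, both $G(v)$ and $\|S(v)\|^2$ are $O((1+\|v\|^2)^d)$. Apply Lemma 4 with $A=2(d+1)$, on each line through $0$, to $G$ and to $\langle S,z\rangle$ for each unit vector $z$. It follows that the homogeneous components $G_j$ and $S_j$, $j\le4$, are $O(1)$ on the unit sphere. There the components of (8) of degrees $0$, $2$ and $4$ read

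$$\|S_0\|^2=O(\eta),\qquad\|S_1\|^2+2\langle S_0,S_2\rangle=O(\eta),$$

$$\|S_2\|^2+2\langle S_1,S_3\rangle+2\langle S_0,S_4\rangle=F+O(\eta).$$

Hence $\|S_0\|=O(\eta^{1/2})$, $\|S_1\|=O(\eta^{1/4})$ and $F-\|S_2\|^2=O(\eta^{1/4})$. But $\|S_2\|^2\in K_4$, and $F$ has positive distance from this closed cone. So $\eta$ is bounded below. ⋄

**Proof of Theorem 2** For orthonormal vectors $b_0,\dots,b_4$ put

$$p(x)=\langle b_0,x\rangle^{2d-4}F(\langle b_1,x\rangle,\dots,\langle b_4,x\rangle),\qquad x(u)=b_0+\sum_{j=1}^4u_jb_j.$$

Then $p_{min}=0$, and $\|p\|_B$ depends only on $d$. Restrict the constraint in (3) to the points $x(u)$. We see that Proposition 2 applies to $g(u)=h_l(x(u))/h_l(b_0)$ and $\epsilon=-\xi(h_l)$, for any $\tau\le l$ such that $g\le2$ on the ball of radius $\tau$.

(a) Let $b_0$ be a node of norm $1$. The nodes equal to $\pm b_0$ contribute a fixed constant $\rho>0$ to $h_l(x(u))$. Every other node has $|\langle a_i,b_0\rangle|<1$. So there are $\tau\in(0,1]$ and $\theta<1$ such that

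$$\rho\le h_l(x(u))\le\rho+\theta^{2l}\qquad\text{for }\|u\|\le\tau.$$

Thus $g\le2$ on this ball for large $l$, which gives the lower bound. The upper bound is Corollary 1.

(b) Let $m=\lfloor(n-1)/4\rfloor\ge n/8$. Let $b_0$ be the first coordinate vector, and let $b_1,\dots,b_4$ be the normalized indicator vectors of four disjoint sets of $m$ other coordinates. Then $g=1+m^{1-l}\sum u_j^{2l}$. For $\|u\|\le\tau=\frac12\min\{l,\sqrt m\}$,

$$g-1\le\tau^2(\tau^2/m)^{l-1}\le l^24^{-l}\le1.$$

Proposition 2 gives the lower bound.

For the upper bounds, apply (7) once, to $t^{2d-4}F(u)$ regarded as a form in six variables $(t,u,w)$. Averaging over $w\mapsto-w$ puts the resulting sum of squares in the form $\sum(A_j^2+w^2B_j^2)$, where $A_j,B_j$ are polynomials in $t,u,w^2$. Now substitute

$$t=\langle b_0,x\rangle,\qquad u_j=\langle b_j,x\rangle,\qquad w^2=\|x\|^2-\sum_{j=0}^4\langle b_j,x\rangle^2.$$

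The last expression is a sum of squares, so (7) holds for $p$ with a constant independent of $n$. Corollary 1 with $\kappa=\sqrt n$, together with (4), completes the proof. ⋄

## 4 Exact Relaxations

Let $p\in H_{2d}(R^n)$ be nonnegative. A point $z\in C^n\setminus\{0\}$ is called *bad* for $p$ if every real form $g$ with $g^2p\in K$ vanishes at $z$. Bad points need not be real; see Benoist [14].

**Theorem 3** *For a spanning rule with $N$ nodes, the following are equivalent:*

*(i) $h_lp\in K$ for all large $l$;*

*(ii) $h_lp\in K$ for $N$ consecutive values of $l$;*

*(iii) $p$ has no bad points.*

For an arbitrary objective $p$, apply this to $p-p_{min}\omega^d$. It tells us when $\xi(h_l)=p_{min}$ for all large $l$, and the answer does not depend on the spanning rule.

Introduce the convex cones

$$M_j=\{f\in H_{2j}(R^n):fp\in K\}.$$

Clearly $K_{2i}M_j\subset M_{i+j}$. The next argument follows the pattern of Scheiderer's local–global principle [5].

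**Proposition 3** *If $p$ has no bad points, then $\omega^k$ is an interior point of $M_k$ for all large $k$.*

**Proof** There are finitely many forms $g_1,\dots,g_m$ with $g_i^2p\in K$ and no common zero in $C^n\setminus\{0\}$. Replacing each by its products with suitable powers of $x_1,\dots,x_n$, we may assume that they have the same degree $b$. By the Nullstellensatz, the linear map

$$\Phi_k:H_{2(k-b)}(R^n)^m\to H_{2k}(R^n),\qquad (U_i)\mapsto\sum g_i^2U_i,$$

is onto, and therefore open, for large $k$. It maps $K_{2(k-b)}^m$ into $M_k$.

In particular, $\sum g_i^2v_i=1$ on $S^{n-1}$ for some forms $v_i$ of even degree. Put $G=\sum g_i^2$, which is positive on $S^{n-1}$. If an even polynomial $s$ is close enough to $1/G$ there, then the polynomials

$$u_i=s+(1-sG)v_i$$

are positive on $S^{n-1}$ and satisfy $\sum g_i^2u_i=1$ on it. Being even, they agree on $S^{n-1}$ with positive definite forms $U_i$ of a common degree $2D$.

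Apply Reznick's theorem [3] to $U_i-\epsilon\omega^D$ for a small $\epsilon>0$. It shows that $\omega^jU_i$ is an interior point of $K$ for all large $j$. With $k=j+D+b$, the open map $\Phi_k$ sends $(\omega^jU_i)$ to $\omega^k$. ⋄

**Proof of Theorem 3** Clearly (i) implies (ii). Assume (ii) and let $z\ne0$. Since the nodes span, $h_l(z)=\sum_jc_j\theta_j^l$, where the $\theta_j$ are the distinct nonzero values of $\langle a_i,z\rangle^2$ and $c_j>0$. There are between $1$ and $N$ terms. By Vandermonde's determinant, $h_l(z)\ne0$ for one of the $N$ given values of $l$. As $h_l^2p\in K$, the point $z$ is not bad.

Assume (iii). By Proposition 3 we can fix $k\ge1$ and $B>0$ such that

$$\omega^k\in M_k,\qquad B\omega^k\pm t_i^k\in M_k,\quad i=1,\dots,N.$$

Choose $k'\ge k$ with $4(1+B)\delta_{k'}\le\lambda^k$. Let $l$ be so large that $j=l-k\ge12\kappa k'$, and take $q$ from Lemma 2 for $k'$ and $j$. Put

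$$w=\delta_{k'}(t^j+\lambda^j),\qquad f=t^k(t^j-q)-Bw.$$

Then $|q|\le w$ on $[0,1]$ and $\deg f\le j$. Moreover,

$$h_l=\omega^kf^{[j]}+\sum_i\rho_i\left(B\omega^kw_i^{[j]}+t_i^kq_i^{[j]}\right). \tag{9}$$

By Lemma 1, $w_i^{[j]}\pm q_i^{[j]}\in K$. So identity (2) shows that every term of the last sum belongs to $M_l$.

On $[0,1]$ we have

$$w\le2\delta_{k'}\max(t,\lambda)^j\le2\delta_{k'}\lambda^{-k}(t^l+\lambda^l),$$

and hence

$$f\ge t^l-(1+B)w\ge\tfrac12(t^l-\lambda^l)\ge\tfrac12l\lambda^{l-1}(t-\lambda).$$

By Lemma 1, $f^{[j]}\in K$. Thus the first term of (9) also belongs to $M_l$, and $h_lp\in K$. ⋄

**Corollary 2** *For every nonnegative ternary form $p$, the form $(x_1^{2l}+x_2^{2l}+x_3^{2l})p$ is a sum of squares for all large $l$. The same holds for the multipliers of any spanning rule in $R^3$.*

**Proof** Scheiderer [15] proved that every positive semidefinite element of a two-dimensional regular local ring containing $1/2$ is a sum of squares. Apply this to the dehomogenization of $p$ in the local ring of the real projective plane at each closed point, real or not. Clearing denominators shows that $p$ has no bad points. ⋄

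## 5 The Number of Nodes

We now allow the nodes to span any subspace $V\neq0$, of codimension $\nu$. For a unit vector $v\in V$ let $E_v=Rv\oplus V^\perp$. Let $\xi_0(p|E_v)$ be the level zero bound for the restriction of $p$ to this $(\nu+1)$-dimensional space.

**Theorem 4** *For every rule and every $p\in H_{2d}(R^n)$,*

$$\lim_{l\to\infty}\xi(h_l)=\inf\{\xi_0(p|E_v):v\in V,\ \|v\|=1\}. \tag{10}$$

*This limit equals $p_{min}$ for all $p\in H_{2d}(R^n)$ if and only if $\nu\le1$, or $d=1$, or $\nu=d=2$.*

We use the matrix Positivstellensatz of Scherer and Hol [16]: a symmetric matrix polynomial that is positive definite on a unit sphere agrees there with $A^TA$ for some matrix polynomial $A$. The argument is close to the treatment of cylinders by Powers [17].

**Proof** Denote the infimum by $\xi_*$. For $u\in V^\perp$ we have $h_l(tv+u)=h_l(v)t^{2l}$, with $h_l(v)>0$. If $t^{2l}f$ is a sum of squares, each of the squared forms is divisible by $t^l$, so $f$ is a sum of squares. Hence $\xi(h_l)\le\xi_*$.

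Let $\omega_V$ be the squared norm of the projection onto $V$. Proposition 1, applied in $V$, and the proof of Theorem 1 give

$$\xi(h_l)\ge\xi(\omega_V^k)-2^{1-k}\|p\|_B$$

for each $k$ and all large $l$. The numbers $\xi(\omega_V^k)$ are nondecreasing. So it suffices to show, for $\xi<\xi_*$ and $f=p-\xi\omega^d$, that $\omega_V^kf\in K$ for some $k$.

Let $z(u)$ be the vector of monomials of degree at most $d$ on $V^\perp$. Write $f(v+u)=z(u)^TG_0(v)z(u)$, where $G_0$ is a symmetric matrix polynomial on $V$. Let $W$ be the space of symmetric matrices $G$ with $z^TGz\equiv0$.

For a unit vector $v$, the polynomial $f(v+u)$ is a sum of squares plus a positive multiple of $(1+\|u\|^2)^d$. Therefore $G_0(v)+W$ contains a positive definite matrix. A partition of unity and Weierstrass's theorem give a polynomial map $G_1:V\to W$ such that $G_0+G_1$ is positive definite on the unit sphere of $V$. By [16], $f$ agrees with a sum of squares on $\{\omega_V=1\}$. Lemma 3 now proves (10).

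By Hilbert's theorem [18], all nonnegative forms of degree $2d$ in $\nu+1$ variables are sums of squares precisely in the listed cases. In these cases $\xi_0(p|E_v)$ is the minimum of $p$ on the unit sphere of $E_v$. Since the spaces $E_v$ cover $R^n$, we get $\xi_*=p_{min}$. In any other case, take a nonnegative form on some $E_v$ that is not a sum of squares, and let $p$ be its composition with the orthogonal projection onto $E_v$. Then $\xi_*<0\le p_{min}$. ⋄

**Remark 4** *For $n\ge3$, the least number of nodes that gives convergence for all forms of degree $2d$ is therefore $n-2$ if $d=2$, and $n-1$ if $d\ge3$.*

**Remark 5** *A fixed rule shortens the sums in Remark 1, but it does not reduce the order of the semidefinite constraint at a given level. Also, Theorem 1 is one-sided: we have not proved a converse estimate for each individual $p$.*
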